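# Private Preferences Split a Monitoring Network: An Exact Folk Theorem for Favor Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players on a network exchange favors repeatedly. Each link carries one binary action in each direction. Only the other endpoint observes it, with independent noise, and it benefits at most one player. Payoffs are additive and subject to bounded private shocks, independent across actions and periods. For every network, all informative full-support binary signals and generic costs, we determine the limit set of equilibrium outcomes as shocks vanish and players become patient. The network splits into single links and 2-connected pieces in which every member can gain, and each player must break even within each piece. Cooperation that is possible with public preferences can therefore disappear entirely. Every outcome satisfying these constraints is approximated by equilibria whose play within the pieces is eventually pure, with uniformly strict incentives on path. No public randomization or outside communication is used.

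---

Folk theorems under private monitoring usually ask a player to act on a signal while he is indifferent about doing so. Barton (2026) shows that even slightly private preferences rule this out. By his principle of Independence of Irrelevant Information (III), a player ignores whatever bears neither on his own payoff nor on the strategies of others.

Barton also suggests that the excluded equilibria can likely be approximated by belief-based ones. This leaves open whether III restricts what patient players can achieve, or only how they achieve it. We give an exact answer for favor exchange on a network. Informally, for generic costs:

> With slightly private preferences, patient players can sustain exactly the favors that pay for themselves within groups where every member has a stake and no member is the only route between two others.

**Example 1 (A Disinterested Monitor).** Players 1 and 3 can each pay $c$ to give the other $b>c$. Only player 2 observes their efforts, and he can send each of them a free binary message. Every observation is wrong with probability $\mu\in(0,\frac12)$. Put $\phi=1-2\mu$, let $\delta$ be the discount factor, and suppose that $p=c/(b\delta^2\phi^2)\le1$.

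With public preferences, let player 2 forward each signal. Players 1 and 3 work in the first two periods. Afterwards they shirk with probability $p$ on receiving bad news, and work otherwise. Working costs $c$ and returns $b\delta^2\phi^2p=c$, so this is an equilibrium. The shirking rate is at most $p(1-\phi^2)/(2-2p\phi^2)$, which vanishes with $\mu$.

Now add arbitrarily small private shocks to the cost of each action. Proposition 1 implies that nobody ever works, in any equilibrium and at any discount factor. Adding a message link between 1 and 3 does not help. But suppose the new link lets player 1 do a favor for player 2, monitored by player 3. However small its benefit, Proposition 2 restores almost full cooperation for patient players and small shocks.

The characterization has two parts.

1. **What is lost (Section 2).** A cut vertex never passes information from one side of the network to the other. A player without a stake passes none at all.
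2. **What survives (Sections 3 and 4).** Apart from individual rationality, there is no other obstacle. Players can be given strict incentives to read their signals, relay them and act on them.

### Related Literature

III originates with Matsushima (1991), who restricts attention to pure strategies. Bhaskar (1998) and Bhaskar, Mailath and Morris (2013) derive negative results from private shocks and limited memory. Our upper bound restricts neither randomization nor memory.

The private-monitoring constructions of Ely and Välimäki (2002), Matsushima (2004), Hörner and Olszewski (2006) and Sugaya (2022) rely on indifference. Bhaskar, Mailath and Morris (2008) purify completely mixed Ely–Välimäki equilibria under perfect monitoring. Sekiguchi (1997) and Bhaskar and Obara (2002) make signals relevant through an initial randomization, as we do, but need almost perfect monitoring. McLean, Obara and Postlewaite (2023) obtain uniformly strict equilibria with direct communication.

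Renault and Tomala (1998) show that 2-connectedness governs whether a folk theorem holds for all payoffs when neighbors' actions are observed perfectly. The obstruction here is different: it binds even when the cut vertex has no material reason to lie.

The construction borrows several ideas:

- two-state accounting and reviews from the papers above;
- secret tests of a monitor from Rahman (2012);
- scoring against correlated information from Crémer and McLean (1988);
- concealment by parities from Wyner (1975);
- rewards for spot-checked computation from Azar and Micali (2012);
- interleaved games from Ellison (1994).

The circuits that inspect one another are in the spirit of the fixed-point constructions of Durand, Romashchenko and Shen (2012).

## 1 Base Model

The players $i\in I$ are the vertices of a finite simple graph $G$. A link $\{i,j\}$ carries two **tasks**, $(i,j)$ and $(j,i)$. In each period $t=0,1,\dots$, the **performer** $i$ of task $e=(i,j)$ chooses $a_e\in\{0,1\}$. Its **monitor** $j$ then privately sees $y_e\in\{0,1\}$, where
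$$\Pr(y_e=1\mid a_e)=q_e(a_e),\qquad 0<q_e(0)<q_e(1)<1 .$$
Given the actions, signals are independent across tasks and periods.

Each task is a favor or a message. A **favor** costs its performer $c_e>0$ and gives $b_e\ge0$ to one other player, who may be anywhere in the network. A **message** has $c_e=b_e=0$. Let $E_i$ be the tasks that $i$ performs and $F_i$ the favors that benefit him. His stage payoff is
$$\sum_{e\in F_i}b_ea_e-\sum_{e\in E_i}(c_e-\varepsilon\omega_{e,t})a_e .$$
The shocks $\omega_{e,t}$ are i.i.d., with an atomless distribution on $[-1,1]$. Each is seen by the performer just before he acts. A player observes only his own shocks, actions and signals, so he does not observe benefits directly. The discount factor is $\delta\in(0,1)$.

The **outcome** of a strategy profile is the vector $x$, indexed by favors, with $x_e=(1-\delta)\mathbb E\sum_t\delta^ta_{e,t}$. Let $\mathcal X(\varepsilon,\delta)$ be the set of Nash equilibrium outcomes.

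Signals have full support, so Bayes' rule gives beliefs at every history. A Nash equilibrium becomes a perfect Bayesian equilibrium with the same outcome once each player's behavior after his own deviations is replaced by a best response.

**Definition 1.** A **club** is a connected subgraph with at least one link and no cut vertex. The **surplus** of a member $i$ of a club $C$ is
$$s_i^C(x)=\sum_{e\in F_i\text{ on }C}b_ex_e-\sum_{e\in E_i\text{ on }C}c_ex_e .$$
The club is **viable** if some $x\ge0$ gives every member a positive surplus.

If two viable clubs share a link, their union is a club. It is viable, as one sees by adding their witnesses, each set to zero off its own club. Hence the maximal viable clubs have no links in common. Define the polytope
$$X(c)=\left\{x:\ \begin{array}{l}0\le x_e\le1,\text{ and }x_e=0\text{ off the maximal viable clubs},\\ s_i^C(x)\ge0\text{ for every maximal viable club }C\text{ and }i\in C\end{array}\right\}.$$

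Call $c$ **generic** if the maximal viable clubs are the same at costs $\lambda c$ as at $c$, for all $\lambda<1$ close to 1. Viability is monotone in costs. So all but finitely many positive multiples of any cost vector are generic.

**Theorem 1.** *If $c$ is generic, then $\mathcal X(\varepsilon,\delta)$ converges to $X(c)$ in Hausdorff distance as $(\varepsilon,\delta)\to(0,1)$ with $\varepsilon>0$.*

The theorem combines two bounds, neither of which needs genericity.

**Proposition 1.** *Let $\lambda\in(0,1)$, and let $0<\varepsilon<(1-\lambda)c_e$ for every favor $e$. Then $\mathcal X(\varepsilon,\delta)\subseteq X(\lambda c)$ for every $\delta$.*

**Proposition 2.** *Let $x\in X(c)$ and $\eta>0$. There are $\bar\varepsilon>0$ and $\bar\delta<1$ such that, whenever $0\le\varepsilon\le\bar\varepsilon$ and $\delta\ge\bar\delta$, some equilibrium has an outcome within $\eta$ of $x$. After finitely many periods, its on-path play on the maximal viable clubs is pure and ignores the shocks, and the loss from any deviation there is bounded away from zero.*

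*Proof of Theorem 1.* For generic $c$, the compact sets $X(\lambda c)$ decrease to $X(c)$ as $\lambda\uparrow1$. Proposition 1 therefore gives one inclusion. Proposition 2, applied to a finite $\eta$-net of $X(c)$, gives the other. ∎

**Corollary 1.**

1. *Suppose $G$ is a tree and $0<\varepsilon<c_e$ for every favor $e$. In equilibrium, favors are done only on links where each endpoint's task benefits the other endpoint.*
2. *Suppose $G$ is 2-connected and viable. Then the limit set consists of all outcomes that give every player a nonnegative payoff.*

*Proof.* In a tree the clubs are single links, so Proposition 1 gives (1). In (2), $G$ is the only maximal viable club at $c$ and at all lower costs. ∎

## 2 The Fragility of Relays

Fix the strategies of the players other than $i$. Say that his environment **splits** along a partition $L_1,\dots,L_r$ of his links if it consists of independent systems with the following properties. System $s$ is affected only by his actions on $L_s$, and it generates his signals on $L_s$. His benefits are a sum of terms, one from each system. Empty sets $L_s$ are allowed.

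**Lemma 1.** *Let $\varepsilon>0$ and suppose $i$'s environment splits. Under any best response, his action on $L_s$ is almost surely a function of his past actions and signals on $L_s$ and his current shocks on $L_s$.*

*Proof.* His belief about system $s$ depends only on the history $h$ of his actions and signals on $L_s$. Let $Q_s(h,a)$ be the most he can expect from that system after choosing $a$ at $h$, excluding the current shocks.

By the Bellman equation, the payoff of any strategy is the sum of the systems' values, less an expected discounted sum of shortfalls. Each shortfall is the amount by which a chosen action fails to maximize $Q_s(h,a)+\varepsilon\,\omega\cdot a$. Playing every system optimally makes all shortfalls zero, so every best response does so almost surely. In each period there are finitely many $h$, and the shocks are independent and atomless. The maximizer is therefore almost surely unique. ∎

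*Proof of Proposition 1.* Fix an equilibrium with outcome $x$. By full support, a finite-horizon event concerning the other players that is null in equilibrium stays null when one player deviates. We may therefore ignore null sets.

Call a partition of all links **respected** if, on each cell, every player's action is a function of his past actions, past signals and current shocks on that cell. The trivial partition is respected, by Lemma 1. Take a respected partition with the most cells. Play is independent across cells, and within each cell it is an equilibrium. Let $C$ be a cell.

*The cell is a club.* If $C$ were disconnected, its components would give a finer respected partition. Suppose $i$ is a cut vertex. Divide $C$ into two nonempty sets of links that share only the vertex $i$. His environment splits along this division and the other cells, so by Lemma 1 he plays the two sets separately. Every other member has links in only one of the two sets. We again obtain a finer respected partition, a contradiction.

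*If some member $i$ receives no benefit from $C$, no favor is done on $C$.* By full support, he receives none under any strategy. On each of his tasks in $C$ he therefore acts myopically, choosing 1 exactly when $\varepsilon\omega_{e,t}>c_e$.

Take a link $\{i,j\}$ of $C$. Player $i$ ignores his signals on it, and his actions on it depend on shocks that affect nothing else. So this link is a separate system in $j$'s environment, and $j$ plays it separately by Lemma 1. By maximality of the partition, $C$ is this single link. Since $i$ does not react, $j$ is myopic too. As $\varepsilon<c_e$, no favor is done.

*Otherwise $C$ is viable at costs $\lambda c$.* A member $i$ could act myopically on $C$. He would then do no favors there, collect the largest possible shocks from his messages, and receive nonnegative benefits. Hence
$$\sum_{e\in F_i\text{ on }C}b_ex_e\ \ge\sum_{\text{favors }e\in E_i\text{ on }C}(c_e-\varepsilon)x_e .$$
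The left side is positive and $c_e-\varepsilon>\lambda c_e$. So his surplus at costs $\lambda c$ is positive.

Thus every cell on which favors are done lies in a maximal viable club for $\lambda c$. A player's surplus in that club is at least the sum of his surpluses in those of its cells to which he belongs. So $x\in X(\lambda c)$. ∎

## 3 Doing Without Indifference

Payoffs are additive, so we can play each maximal viable club separately and play myopically on all other links. It suffices to treat one viable club. After a small change in $x$, assume that $x_e$ is positive and rational for each of its favors, and that every surplus $s_i=s_i^C(x)$ is positive. Put $x_e=0$ for messages. We set $\varepsilon=0$ until the end of Section 4.

The difficulty is a regress. A monitor must be paid for reacting to his signal. Whoever pays him must react to further signals, and must be paid in turn. We close the regress by having each player carry out a computation through his actions. Checking one randomly chosen gate of a computation takes far fewer gates than the computation contains. So each computation has room to check earlier ones of the same size.

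### 3.1 The Calendar

Fix a small $\eta_0>0$, and then a large integer $w$. Put
$$m=2^w,\qquad L=w^2,\qquad W=5w,\qquad\gamma=2^{-w^5},$$
and assume for now that $m^{-10}\le1-\delta\le m^{-9}$. Choose an integer $T\in[w^7,2w^7]$ that makes every $x_eT$ an integer.

Asymptotic notation refers to $w\to\infty$ and is uniform over histories and strategies. A quantity is **negligible** if its absolute value is at most $2^{-\Omega(w^2)}$, and **tiny** if it is at most $2^{-\Omega(w^6)}$. Both properties survive multiplication by $2^{O(w)}$. In particular, they survive discounted summation over the infinite horizon.

Time is divided into blocks $n=1,2,\dots$ of length $B\le m^4$. Block $n$ starts at $t_n=(n-1)B$ and consists, in order, of:

- a **run** of $mL$ **steps**, each lasting three periods;
- a **news phase** of $O(w^{13})$ periods;
- $m^3$ **reviews**, each lasting $T$ periods.

News and review periods are **open**. A **site** is a step or an open period. Steps and news periods are **overhead** sites, and a block has fewer than $m^2$ of them.

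At a site, the performer's **bit** is his first action there, and the monitor's **count** is the sum of his signals there. A step is **steady** on a task if its three actions agree. A strategy is steady if all its steps are.

### 3.2 The Protocol

The protocol is steady. The bits at the first step of the game are the **opening bits**, which are chosen in Section 4. All later actions are prescribed below. A player **obeys** if he follows these prescriptions.

**Echoes.** Each player designates one of his tasks as his **home task**. On it, each run is divided into $m$ **gates** of $L$ steps. A gate's **value** is the parity of its bits. The first $m/2$ gates are **coins**. The last step of each remaining gate is a **closing step**.

Apart from opening and closing steps, every step on every task is an **echo step**. At an echo step on $(i,j)$, player $i$ plays $\chi(z)=\mathbf 1\{z\ge2\}$, where $z$ is his count on $(j,i)$ at the preceding step. That step may belong to the preceding run.

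**Gates.** A gate that is not a coin has $W$ inputs. Each input is a constant, an earlier gate of the same run, or a gate of the player's previous run (read as 0 in run 1). The inputs form an **address** $u\in\{0,1\}^W$. The closing bit is chosen to give the gate its prescribed value, which depends on its type.

- A **table gate** has prescribed value $\mathsf T(u)$. The table $\mathsf T:\{0,1\}^W\to\{0,1\}$ is common to all players.
- In a **record gate** of run $n$, the address encodes one of the player's links, a site in block $n-2$ or $n-3$, and a **question**. The question is either "Was my bit 1?" or "Was my count at least $\ell$?", where $\ell\in\{1,2,3\}$ at steps and $\ell=1$ at open periods. The prescribed value is the true answer, or 0 if the address encodes no existing question.

A **fine coin** is the parity of $w^6$ coins, and different fine coins use disjoint sets of coins. Every random draw below is a string of fine coins. To draw from a list, assign distinct strings to its members and let unused strings select nothing.

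**Reviews.** A favor with $b_e>0$ whose beneficiary belongs to the club is a **ledger**. In block $n$ a ledger has a state $\xi_{e,n}\in\{0,1\}$, with $\xi_{e,n}=1$ for $n\le12$. All other tasks always have state 1. In state 1, the performer works in the first $x_eT$ periods of each review. In state 0, he does not work.

**Probes.** In run $n$, each player draws a $W$-bit string selecting at most one pair consisting of one of his tasks and an open period of block $n$. He also draws one more bit. On the selected task and period he plays that bit, overriding any other prescription.

**News.** In run $n+2$, each player $j$ prepares a **report** of $O(w^6)$ bits about block $n$ for each of his links $\{i,j\}$. Its contents are listed in Section 3.4. In the news phase of block $n+6$, this report is sent to the performer of every ledger that benefits $i$.

It travels along a fixed simple path that **avoids $i$**. Such a path exists because the club has no cut vertex. Each bit on each hop of each path has its own $T$ periods. The sender repeats the bit, and the receiver decodes it by comparing his signal frequency with $(q_e(0)+q_e(1))/2$. Tasks not in use are played at 0, and reports about nonexistent blocks consist of zeros.

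**Confession.** In run $n+2$, each player draws a $W$-bit string selecting at most one pair consisting of one of his tasks and an open period of block $n$. He reads his action there and recomputes the prescribed action. A designated table gate, his **confession**, equals 1 exactly when they differ.

### 3.3 Scores

Fix a link $\{i,j\}$. At site $k$, let $\alpha_k$ be $i$'s bit, $\beta_k$ be $j$'s bit, and $z_k$ be $j$'s count. Put
$$d(y)=\frac{y-q_{(i,j)}(0)}{q_{(i,j)}(1)-q_{(i,j)}(0)} .$$
This is an unbiased estimate of $i$'s action. At open periods, put $\hat a=d$.

At steps, $j$'s echo reveals something about his count, so we need an estimate that stays unbiased given the echo. Each value of $\chi$ leaves two possible counts, whose odds differ between $\alpha=0$ and $\alpha=1$. Hence there are functions $\hat a$ and $\kappa$ of the count such that, at a steady step,
$$\mathbb E[\hat a(z)\mid\alpha,\chi]=\alpha,\qquad \mathbb E[\kappa(z)\mid\alpha,\chi]=\frac1{2\Pr(\chi\mid\alpha)} .\tag{1}$$

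Suppose $i$ gives answer $r\in\{0,1\}$ to a question $u$ about site $k$ on this link. His **score** $\Psi_u(r)$ is a bounded function of $j$'s data.

For a question about his own bit,
$$\Psi_u(0)=-\hat a(z_k),\qquad\Psi_u(1)=\hat a(z_k)-1 .$$

For the question whether his count was at least $\ell$, consider the likelihood ratio of $\beta_k=1$ against $\beta_k=0$. Choose $\theta$ strictly between its values at counts $\ell-1$ and $\ell$, and put
$$\Psi_u(r)=(2r-1)\,K\,\big(\beta_k-\theta(1-\beta_k)\big).$$
Here $K=\kappa(z_{k-1})$ if $k$ is an echo step for $j$, and $K=1$ at his other steps. At an open period, $K$ is the indicator that $j$ probes task $(j,i)$ in that period.

Write $\Psi_u^*$ for the score of the true answer. For an address that encodes no question, put $\Psi_u^*=0$.

Each report on a block names a random site, or nothing, called its **spot**. Player $i$'s **inspection score** $S_{i,n}$ is the sum of the following terms from run $n$:

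1. For each echo step on each of his tasks, $m^8\Psi_u(r)$. Here $r$ is his bit, and $u$ asks whether his preceding count was at least 2.
2. For each table gate with address $u$ and value $r$, the term $-m^8\mathbf 1\{r\ne\mathsf T(u)\}$.
3. For each record gate with address $u$ and value $r$, the term $2^W\mathbf 1_u\Psi_u(r)$. Here $\mathbf 1_u$ indicates that the site of $u$ is the spot in the neighbor's report on that link and block. If $u$ encodes no question, the term is $-r$.
4. Minus the value of his confession.
5. For $n=1$ and each of his links, $\pm2^{w^4}(2\alpha_1-1)(2\beta_1-1)$. The two endpoints have opposite signs, as in matching pennies.

These terms involve bits and gate values that only $i$ knows, so they must be estimated. Estimate the indicator that a bit or gate has value $v$ by
$$\tfrac12\Big[1+(-1)^v\prod_k\big(1-2\hat a(z_k)\big)\Big],$$
where the product is over its steps. For a list $v$ of values of a gate and its inputs, let $\hat{\mathbf 1}_v$ be the product of these estimates over the distinct gates involved. Put $\hat{\mathbf 1}_v=0$ if $v$ conflicts with a constant or repeated input.

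Replacing each term $F(v)$ of $S_{i,n}$ by $\sum_vF(v)\hat{\mathbf 1}_v$ defines $\hat S_{i,n}$. Each $\hat{\mathbf 1}_v$ involves at most $(W+1)L$ steps. Therefore
$$|\hat S_{i,n}|\le2^{O(w^3)},\quad\text{apart from the opening terms, which are }O(2^{w^4}).\tag{2}$$

### 3.4 Payments

For a review $\rho$ of block $n$, put $D_\rho=\sum_{t\in\rho}\delta^{t-t_n}$. For a task $f$, put
$$Y_{f,\rho}=D_\rho^{-1}\sum_{t\in\rho}\delta^{t-t_n}d(y_{f,t}),$$
and let $\bar Y_{f,\rho}$ be the nearest point of $[-\eta_0,\,x_f+\eta_0]$.

Player $i$'s **compensation** $\Gamma_{i,n}$ is the sum, over $f\in E_i$, of:

- $c_fD_\rho\bar Y_{f,\rho}$ for each review $\rho$;
- $\delta^{t-t_n}c_f\,d(y_{f,t})$ for each news period $t$;
- for each step starting at $t$, with $d_s=d(y_{f,t+s})$,
$$\delta^{t-t_n}\Big[c_f\frac{1+\delta+\delta^2}{3}\sum_{s=0}^2d_s-2\Big(1-\prod_{s=0}^2d_s-\prod_{s=0}^2(1-d_s)\Big)\Big].$$

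The last expression is symmetric in the three signals, so it depends only on the count. The factor in large parentheses has mean 0 if the step is steady and mean 1 otherwise.

Let $e$ be a ledger benefiting $i$. Let $\pi_e$ be the share of $b_ex_e$ in his total benefit from the club, so that these shares sum to one and
$$\pi_es_i=b_ex_e-\pi_e\sum_{f\in E_i}c_fx_f .\tag{3}$$
Put $D=\sum_{t<B}\delta^t$ and $\eta_1=(1+\sum_fc_f)\eta_0$, where the last sum is over all tasks. Define
$$\nu_e(1)=D(\pi_es_i-\eta_1),\qquad\nu_e(0)=D\eta_1,\qquad\Lambda_e=\frac{\delta^{12B}\,(\nu_e(1)-\nu_e(0))}{1-\delta^{12B}} .$$
For small $\eta_0$, the number $\Lambda_e$ is positive and of order $1/(1-\delta)$. The **payment** due on this ledger for block $n$ is
$$P_{e,n}=\nu_e(\xi_{e,n})-b_e\sum_{t\text{ in block }n}\delta^{t-t_n}a_{e,t}+\pi_e\big(\Gamma_{i,n}+\gamma\hat S_{i,n}\big).\tag{4}$$

It is estimated from samples. Player $j$'s report on link $\{i,j\}$ and block $n$ contains the following draws and data:

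- **(R1)** A uniform review $\rho$, with $\bar Y_{(i,j),\rho}$ and his own discounted average action on $(j,i)$ in $\rho$, to $w^6$ binary places.
- **(R2)** A $2w$-bit string selecting at most one overhead site, with his bit and count there. If it is a step, he adds his bits and counts at the two preceding steps.
- **(R3)** A $W$-bit string selecting the spot, with the data needed to compute every score $\Psi_u$ at that site.
- **(R4)** If $(i,j)$ is $i$'s home task, a uniform gate and a uniform $v\in\{0,1\}^{W+1}$, with $j$'s counts on that gate and its inputs.

Each sum in (4) runs over reviews, overhead sites, or pairs of a gate and a list $v$. Replace each sum by its sampled term multiplied by the number of possible draws, and call the result $\tilde P_{e,n}$.

The performer of $e$ can compute $\tilde P_{e,n}$ from his own report and the reports of $i$'s neighbors on blocks $n$, $n-2$ and $n-3$. Suppose the players other than $i$ obey. Averaging over uniform draws (R1), (R2) and (R4) for block $n$ then gives $P_{e,n}$, up to a tiny rounding error.

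The overhead and inspection terms of $\tilde P_{e,n}$ are $o(B)$, and $m^3D_\rho=(1+o(1))D$. By (3) and the bounds on $\bar Y$, for every draw and whatever $i$ does,
$$\tilde P_{e,n}<0\ \text{ in state }1,\qquad\tilde P_{e,n}>0\ \text{ in state }0,\qquad|\tilde P_{e,n}|=O(B)<\Lambda_e .\tag{5}$$

In run $n+8$, the performer computes $\tilde P_{e,n}$ from the reports as he decoded them. He sets $\xi_{e,n+12}\neq\xi_{e,n}$ with probability $\min\{1,|\tilde P_{e,n}|/\Lambda_e\}$, up to a tiny error. Put
$$J_{e,n}=\Lambda_e(\xi_{e,n+12}-\xi_{e,n}).$$
By (5), if decoding is correct and the fine coins are uniform, $J_{e,n}$ has mean $\tilde P_{e,n}$ up to a tiny error.

With $V=\nu_e/(1-\delta^{12B})$, we have $\nu_e(\xi_{e,n})-J_{e,n}=V(\xi_{e,n})-\delta^{12B}V(\xi_{e,n+12})$. The discounted sum of these terms telescopes. Thus (4) gives, on every path,
$$b_e\sum_t\delta^ta_{e,t}=\frac{\pi_es_i-\eta_1}{1-\delta}+\sum_n\delta^{t_n}\Big[\pi_e\big(\Gamma_{i,n}+\gamma\hat S_{i,n}\big)+J_{e,n}-P_{e,n}\Big].\tag{6}$$

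The next lemma, proved in the Appendix, shows that this description is not circular.

**Lemma 2.** *For large $w$, there are a table $\mathsf T$ and a wiring of each player's $m$ gates, the same in every run, under which obedience carries out all the computations above. The address of every record gate is computed by table gates from the coins of the current run alone.*

## 4 Incentives

We need two facts about information. Both are proved in the Appendix.

**Lemma 3.** *Suppose a player obeys during the coins of a run, whatever the others do. Condition on the complete history before the run and on the other players' histories through those coins. Then any polynomial (in $w$) number of his fine coins have a joint law within a tiny total variation distance of uniform.*

Call the opening **balanced** if players choose their opening bits independently of one another, and each bit equals 1 with probability within $2^{-w^2}$ of $\frac12$.

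**Lemma 4.** *Suppose the opening is balanced, player $i$ is steady, and the others obey. Let $u$ be a question for $i$ about a site in blocks $n-3,\dots,n-1$ or in run $n$.*

*(a) At every history of $i$ in run $n$ after that site, the expected score of the true answer exceeds that of the false answer by at least $m^{-6}$.*

*(b) At every such history, if the site lies in block $n-2$ or $n-3$, multiplying $\Psi_u(r)$ by $2^W\mathbf 1_u$ changes its expectation negligibly.*

*(c) At every history of $i$ at the start of a site, the expectation of $\Psi_u^*$ varies negligibly across steady continuation strategies.*

Fix a player $i$ and suppose the others obey. Let $U$ be his total discounted payoff from the club, and put $\hat S=\sum_n\delta^{t_n}\hat S_{i,n}$. Let $N$ be the sum of $\delta^s$ over all his tasks and unsteady steps, where $s$ is the step's first period.

Let $h$ be a history of $i$ in period $t\ge1$ along which he has obeyed. Given a continuation strategy $\sigma$, write
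$$\Delta[Z]=\delta^{-t}\big(\mathbb E_\sigma[Z\mid h]-\mathbb E_{\text{obey}}[Z\mid h]\big).$$
If $Z$ is determined by the complete history before period $t$, then $\Delta[Z]=0$, whatever $i$ has learned about it.

**Lemma 5.** *For any opening and any $\sigma$, $\Delta[U]\le\Delta[\gamma\hat S-N]+\text{tiny}$. If all players obey after arbitrary opening bits, then $\mathbb E[U-\gamma\hat S]$ is within a tiny amount of a constant that does not depend on those bits.*

*Proof.* Sum (6) over the ledgers benefiting $i$ and subtract his costs. Up to a constant, $U-\gamma\hat S$ is a discounted sum of terms $J_{e,n}-P_{e,n}$ and of compensation less cost.

Consider $J_{e,n}-P_{e,n}$. During a news phase, player $i$ sees nothing that depends on the transmission noise along paths that avoid him. A probe alters at most one repetition of a bit. By Hoeffding's inequality, each news phase not completed before $t$ therefore delivers the reports about him correctly, except with tiny conditional probability. There are two cases.

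- *The coins of run $n+2$ are not completed before $t$.* Then all the relevant news phases lie ahead. Lemma 3, applied to the samples and then to the final lottery, shows that $\mathbb E[J_{e,n}-P_{e,n}\mid h]$ is tiny under every strategy.
- *They are completed.* Then $P_{e,n}$ and all the relevant reports are determined. Past decodings are determined, and the remaining ones are correct up to tiny probability. The lottery's coins are either determined or covered by Lemma 3. Hence $\Delta[J_{e,n}-P_{e,n}]$ is tiny.

Now consider compensation less cost in a step, news period or review not completed before $t$. Given $i$'s history to the end of that interval, the monitor's signals in it are independent with laws $q_f$, because nobody has yet reacted to them.

The conditional mean is therefore zero in a news period or a steady step. In an unsteady step starting at $s$, its discounted value is $\delta^s(-2+O(1-\delta))\le-\delta^s$.

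In a review, $Y_{f,\rho}$ is unbiased and has a nonnegative mean. By Hoeffding's inequality, it falls below $-\eta_0$ with tiny probability under any strategy. Under obedience, it also exceeds $x_f+\eta_0$ with tiny probability. Truncation from above can only lower compensation. So the mean of compensation less cost is at most tiny under any strategy, and tiny in absolute value under obedience.

Summing proves the first claim. The same estimates at the start of the game prove the second. ∎

**Lemma 6.** *If the opening is balanced and $\sigma$ is steady and disobeys at $h$, then $\Delta[\hat S]\le-m^{-12}$.*

*Proof.* Since $\sigma$ is steady, period $t$ starts a site. Runs completed before $t$ contribute nothing to $\Delta$, and neither do the opening terms.

*Step 1: removing the estimates.* Take a run $n$ not completed before $t$. Until that run ends, the neighbors' counts on $i$'s steps in runs $n-1$ and $n$ affect play only through $\chi$. Condition on all actions, all values of $\chi$ and all other signals up to that time. These counts are then independent, with the conditional laws in (1). No term uses the same count in both its coefficient and its estimate. Hence $\mathbb E[\hat S_{i,n}\mid h]=\mathbb E[S_{i,n}\mid h]$ under every steady strategy.

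*Step 2: the cost of mistakes.* A **mistake** is a wrong echo bit, or a gate value different from the one prescribed by its actual address. Call it **major** unless it occurs at a record gate.

Evaluate each remaining term at the moment $i$ chooses the relevant bit. By Lemma 4(b), the factors $2^W\mathbf 1_u$ can be dropped at negligible cost. By Lemma 4(a) and the definition of $S_{i,n}$, each major mistake costs at least $m^2$ relative to the correct choice. Each other mistake costs at least $m^{-6}$, and each confession equal to 1 costs 1. Obedience incurs none of these costs.

What remains are the truthful scores: $m^8\Psi_u^*$ for echo steps and $\Psi_u^*$ for record gates.

*Step 3: the truthful scores.* Echo questions are fixed by the calendar. By Lemma 4(c), their truthful scores contribute negligibly to $\Delta$.

For a record gate of run $n$, let $u$ be its address under $\sigma$. Let $u'$ be its address if $i$ instead switches to obedience at period $\max\{t,t_n\}$. Couple the two plays so that they agree until his actions first differ. The sites being read precede the run, so the variables $\Psi^*$ are the same in both plays.

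By Lemma 2, $u=u'$ unless $\sigma$ makes a major mistake in run $n$. Replacing $u$ by $u'$ in all record gates of the run therefore changes their total by $O(m)$, and only when there is a major mistake. That mistake still has a net cost of at least 1.

If $t\ge t_n$, then $\Psi^*_{u'}$ has the same conditional law as under obedience. If $t<t_n$, Lemma 3 shows that, given the complete history before the run, $u'$ has a fixed law $p$ up to a tiny error. The expected truthful score is then $\sum_up(u)\,\mathbb E[\Psi_u^*\mid h]$ up to a tiny error, and Lemma 4(c) applies. In both cases the contribution to $\Delta$ is negligible.

*Step 4: detection.* If period $t$ starts a step, disobedience is itself a mistake.

Suppose instead that $t$ is an open period of block $n$. Were $i$ to make no mistake in runs $n+1$ and $n+2$, his confession would examine the task and period of the deviation with probability at least $2^{-W-1}$, by Lemma 3. So with at least this probability, $\sigma$ makes a mistake in those runs or confesses.

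Discounting over three blocks loses less than a factor of 2. In either case,
$$\Delta[\hat S]\le-\tfrac14m^{-11}+\text{negligible}\le-m^{-12}.\qquad∎$$

*Proof of Proposition 2.* We first establish strictness, then choose the opening, and then compute the outcome.

*Strictness.* Suppose the opening is balanced and $\sigma$ disobeys at $h$. Let $\tau$ be the first period in which $\sigma$ makes a step unsteady. This adds at least $\delta^\tau$ to $N$. By (2), all terms of $\gamma\hat S$ not determined before $\tau$ total $o(\delta^\tau)$ in absolute value.

If $\tau=t$, it follows that $\Delta[\gamma\hat S-N]\le-\frac12$. Otherwise, replacing $\sigma$ by a steady continuation from $\tau$ onward raises the expectation of $\gamma\hat S-N$, and Lemma 6 applies to the modified strategy. In both cases, Lemma 5 gives
$$\Delta[U]\le-\gamma m^{-13}.$$

Now restore the shocks. They change any comparison of continuation strategies by at most $2|I|\varepsilon m^{10}$. Choose $\bar\varepsilon$ below every favor's cost and small enough that this bound is at most $\frac12\gamma m^{-13}$. Obedience is then uniformly strictly optimal at every history after period 0 along which the player has obeyed.

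*The opening.* Consider the game in which each player sees his first shocks, chooses his opening bits, and then obeys. It has finitely many actions and independent private values. It has an equilibrium, by Kakutani's theorem applied to the distributions of opening bits.

Suppose $j$'s opening bit on $(j,i)$ equals 1 with probability $p$. By (1), (2) and Lemma 5, player $i$'s gain from switching his own bit on that link from 0 to 1 is
$$\gamma\big[\pm2^{w^4+1}(2p-1)+r\big],\qquad|r|\le2^{O(w^3)},$$
whatever his shocks and other bits.

If $|p-\frac12|>2^{-w^2}$, the first term determines $i$'s bit. Since the endpoints have opposite signs, $j$ then strictly prefers the bit he was playing less often, a contradiction. So the opening is balanced. Followed by obedience, it is an equilibrium of the repeated game.

*The outcome.* Let $\bar x$ be the equilibrium outcome. Take expectations in (6) and multiply by $1-\delta$. Using (2), (3) and the estimates in the proof of Lemma 5, every ledger $e$ benefiting $i$ satisfies
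$$b_e(x_e-\bar x_e)=\pi_e\sum_{f\in E_i}c_f(x_f-\bar x_f)+\eta_1+o(1).$$
For all other favors, $\bar x_e=x_e+o(1)$.

Let $\zeta$ be the largest value of $|x_e-\bar x_e|/x_e$ over the club's favors. Let $\vartheta<1$ be the largest ratio of a member's costs to his benefits at $x$. Dividing by $b_ex_e$ gives $\zeta\le\vartheta\zeta+A\eta_0+o(1)$, where $A$ does not depend on $\eta_0$ or $w$. So $\bar x$ is as close to $x$ as desired once $\eta_0$ is small and $w$ is large.

*Higher discount factors.* Fix such a $w$ and the corresponding $\bar\varepsilon$. For every $\delta\ge1-m^{-10}$, some integer $k$ satisfies $m^{-10}\le1-\delta^k\le m^{-9}$. Play $k$ separate copies of the equilibrium, one on each residue class of periods modulo $k$. The copies are independent, so this is an equilibrium with the outcome of a single copy. It is pure on path after $k$ periods, and $\bar\varepsilon$ does not depend on $\delta$. ∎

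## 5 Interpreting the Characterization

In this class of games, III restricts outcomes as well as strategies. In Example 1, no belief-based equilibrium of the perturbed game approximates the cooperation available with public preferences. Within a viable club, however, III costs nothing in the limit.

The positive result is consistent with Barton's negative results on pure equilibria, because the opening is randomized. Afterwards, signal noise replenishes the uncertainty. The echoes and probes ensure that every signal remains informative about an action against which its reader may be scored.

The argument depends on the model. Proposition 1 uses additive payoffs and separate actions and shocks on each link. Proposition 2 uses small bounded shocks, conditionally independent signals and a single beneficiary for each favor. The last assumption ensures that a relay has no uncompensated stake in the news he carries. We make no claim about public goods or actions observed by several neighbors. The discount factors that the construction requires are extremely close to one.

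## References

Azar, P. D. and S. Micali (2012). Rational proofs. *Proceedings of STOC*.

Barton, A. (2026). Purification and perturbations of communication and repeated games. arXiv preprint.

Bhaskar, V. (1998). Informational constraints and the overlapping generations model: folk and anti-folk theorems. *Review of Economic Studies* 65.

Bhaskar, V., G. J. Mailath and S. Morris (2008). Purification in the infinitely-repeated prisoners' dilemma. *Review of Economic Dynamics* 11.

Bhaskar, V., G. J. Mailath and S. Morris (2013). A foundation for Markov equilibria in sequential games with finite social memory. *Review of Economic Studies* 80.

Bhaskar, V. and I. Obara (2002). Belief-based equilibria in the repeated prisoners' dilemma with private monitoring. *Journal of Economic Theory* 102.

Crémer, J. and R. P. McLean (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica* 56.

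Durand, B., A. Romashchenko and A. Shen (2012). Fixed-point tile sets and their applications. *Journal of Computer and System Sciences* 78.

Ellison, G. (1994). Cooperation in the prisoner's dilemma with anonymous random matching. *Review of Economic Studies* 61.

Ely, J. C. and J. Välimäki (2002). A robust folk theorem for the prisoner's dilemma. *Journal of Economic Theory* 102.

Hörner, J. and W. Olszewski (2006). The folk theorem for games with private almost-perfect monitoring. *Econometrica* 74.

Matsushima, H. (1991). On the theory of repeated games with private information, Part I. *Economics Letters* 35.

Matsushima, H. (2004). Repeated games with private monitoring: two players. *Econometrica* 72.

McLean, R., I. Obara and A. Postlewaite (2023). Uniformly strict equilibrium for repeated games with private monitoring and communication. arXiv:2311.12242.

Rahman, D. (2012). But who will monitor the monitor? *American Economic Review* 102.

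Renault, J. and T. Tomala (1998). Repeated proximity games. *International Journal of Game Theory* 27.

Sekiguchi, T. (1997). Efficiency in repeated prisoner's dilemma with private monitoring. *Journal of Economic Theory* 76.

Sugaya, T. (2022). Folk theorem in repeated games with private monitoring. *Review of Economic Studies* 89.

Wyner, A. D. (1975). The wire-tap channel. *Bell System Technical Journal* 54.

## Appendix: Proofs

*Proof of Lemma 2.* The lengths of reports are fixed by (R1)–(R4), so the calendar does not depend on the wiring.

Reserve four entries of $\mathsf T$ for the NAND function. For each gate of each player, reserve $O(w^2)$ entries for its type, its inputs, and whether it is the confession. This uses $O(mw^2)<2^W$ entries. Their locations are fixed in advance by concatenating the relevant indices.

Run $n$ must do the following:

1. form the fine coins and make its draws;
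2. prepare the reports on block $n-2$;
3. read and decode all the news signals of block $n-2$;
4. compute the confession for block $n-2$;
5. compute $\tilde P_{e,n-8}$ and $\xi_{e,n+4}$ for each ledger the player performs;
6. copy forward his draws, reports, decoded reports and states from the last twenty runs, together with a block counter capped at twenty.

These operations read polynomially many records in $w$, all from blocks $n-2$ and $n-3$. Each address is fixed, or is determined by the current draws. In (R4), it is determined by the current draws and a table lookup of the selected gate's inputs.

The arithmetic consists of polynomially many operations on numbers of size at most $2^{O(w^4)}$, with powers of $\delta$ obtained by repeated squaring. Hard-wiring the real constants and working to $w^7$ binary places leaves a tiny error. Evaluating the sampled gate's term requires only its reserved entries and the entry $\mathsf T(u)$ at the sampled address. Each of these lookups is one table gate.

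The whole computation therefore uses polynomially many coins, table gates and record gates, hence fewer than $m/2$ for large $w$. Fill the unused positions after the coins with table gates having constant inputs.

This wiring depends on where the reserved entries are, but not on what they contain. We can therefore construct it first and write it into those entries afterwards. ∎

*Proof of Lemma 3.* Consider consecutive echo steps on the home task of an obedient player $l$. Condition on the complete earlier history. Condition also on everything that happens during these steps, except $l$'s own actions and signals on his home link. Call this the **outside information**.

During these steps, $l$'s signals on that link affect play only through his echoes on it. Their conditional density thus factors over steps. Each factor is the probability of his signals at one step, times the probability of his neighbor's signals at the next step given the resulting echo.

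So his bits after the first are conditionally independent. By full support, each equals 1 with probability in $[p_0,1-p_0]$, for a constant $p_0>0$. For any $s$ of these bits,
$$\big|\Pr(\text{their parity is }1\mid\text{outside information})-\tfrac12\big|\le\tfrac12(1-2p_0)^s .\tag{7}$$

Apply this to the coins of a run, conditioning also on the opening step in run 1. Different fine coins use disjoint sets of bits, and each contains at least $w^6L-2$ of the independent ones. ∎

*Proof of Lemma 4.* Let the **window** extend from the start of block $\max\{n-4,1\}$ to the end of run $n$. Condition on the complete history before the window.

States and reports are computed four runs before they are used in open periods. So this conditioning fixes every state and every original report that the other players use in the window. Their gate values in the window affect play there only through closing bits and probes.

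*Step 1: an ideal process.* In the ideal process, every closing bit and coin value of the other players in the window is replaced by an independent fair bit. So are the opening bits that $i$'s neighbors direct to him, if they lie in the window.

Let $Z$ consist of $i$'s history, the others' coin values, and the neighbor's bit and counts that enter $\Psi_u$. We claim that each value of $Z$ has the same probability in the two processes, up to a factor of $1\pm\text{negligible}$.

Make the replacements one gate at a time, latest first. Consider a gate of player $l\ne i$ after all later gates have been replaced. Condition on the outside information for its echo steps, and on any of $l$'s bits and counts at those steps that appear in $Z$. If the gate is a coin, condition also on his last count. At least $L-6$ of its bits remain independent, as in the proof of Lemma 3.

These bits now influence $Z$ only through the closing bit or the coin value. A prescribed gate value is determined before the gate starts. So (7) shows that the closing bit or coin value is fair up to a factor of $1\pm(1-2p_0)^{L-6}$.

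There are at most $5m|I|$ replacements. Once they are made, bits played at steps on links not incident to $i$ have no effect on $Z$. The opening bits directed to $i$ come from different players, and they are nearly fair because the opening is balanced. This proves the claim.

All variables in the lemma are bounded by $2^{O(w)}$. We may therefore compute their conditional expectations in the ideal process, with negligible error.

*Step 2: spots.* In the ideal process, the spots in (b) are uniform and independent of $i$'s history and of $\Psi_u$. Each site is selected with probability $2^{-W}$. This proves (b).

*Step 3: questions about $i$'s own bit.* At a step, the neighbor's count affects what $i$ sees only through $\chi$. At an open period, it does not affect what he sees at all, because news travels along simple paths and cannot return to him. By (1) and the unbiasedness of $d$, the true answer has expected score 0 and the false answer has expected score $-1$.

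*Step 4: questions about $i$'s count.* Let $z$ be his count at the site, and let $p_\beta(z)$ be its probability when the neighbor's bit is $\beta$. Suppose first that the site is a step. Let $Q_\beta$ be the probability of that bit given $i$'s preceding bit; it is $\frac12$ at opening and closing steps. Given his actions, nothing else that $i$ sees depends on this bit. By (1), the expected score of answer $r$ is
$$(2r-1)\,\frac{p_1(z)-\theta p_0(z)}{2\,\big(Q_1p_1(z)+Q_0p_0(z)\big)} .\tag{8}$$
By the choice of $\theta$, the true answer is better by a positive constant.

At an open period, (8) holds with $Q_\beta=\frac12$ conditional on a probe there, and the score is zero otherwise. Moving or removing a probe directly alters at most two actions. Each of these affects the other players only through one signal with full support. So the likelihood of $i$'s history varies by a bounded factor across the $2^W$ strings that locate the probe. The posterior probability of a probe at the given task and period is therefore $\Omega(m^{-5})$. Together with Step 3, this proves (a).

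*Step 5: expected truthful scores.* If the site is already completed, $\Psi_u^*$ is determined and (c) is immediate. Otherwise, a question about $i$'s own bit has expected truthful score 0.

For a count question at a step, (1) shows that the expected truthful score is the constant
$$\tfrac12\sum_z|p_1(z)-\theta p_0(z)|,$$
whatever steady strategy $i$ uses. At an open period, this constant is multiplied by the current conditional probability of a probe there. In the ideal process, that probability does not depend on his continuation strategy, and it equals $2^{-W}$ at the start of the window.

All these bounds are uniform in the history before the window. Averaging over that history proves (c), and preserves (a) and (b). ∎
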